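# The Cost of Extraction Order in Linked Component Analysis, and a Constant-factor Fit for Factorial Designs

Claude

*Autonomous unpublished manuscript*

## Summary

Two-stage linked component analysis splits the estimated signal spaces of $I$ data sets into mutually orthogonal common, partially shared and individual parts. It extracts one part at a time, so its answer depends on the order. We ask how much worse this answer can be than the best orthogonal decomposition, measuring misfit by summed squared Frobenius distances between projections. For any design with an individual component for each of $I\ge9$ data sets, every order fixed in advance loses a factor of at least $2I/5$ in the worst case. No data-driven choice of order or cut-offs brings the worst-case factor below $\log I-1$.

We then give a polynomial-time second stage that needs no order. For arbitrary input subspaces, and up to the tolerance of a semidefinite program, its misfit is at most $9.4$ times the minimum for every complete factorial design, and at most $5+4\log I$ times the minimum for every design. With prescribed ranks the factors are $20$ and $11+8\log I$, whereas for some designs sequential extraction loses a factor exponential in $I$. Approximating the minimum within some constant larger than one is NP-hard, already for one-way designs.

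*Some key words:* Approximation algorithm, Deflation, Determinantal process, Factorial design, Joint decomposition, Semidefinite relaxation.

## 1. Introduction

### 1.1. Background

Related experiments often share some sources of variation and not others, in a pattern dictated by how they were run. Chen et al. (2021) model this with mutually orthogonal subspaces, each present in a known subset of the data sets. Their main example crosses two cellular systems with two sequencing technologies. Their estimator, two-stage linked component analysis (2s-LCA), first estimates a signal space from each data set. It then extracts the components in turn, projecting each one out before looking for the next.

Chen et al. observe that different orders give different estimates on real data, and they suggest letting data quality decide. A comparison of orders needs a benchmark, and the model supplies one: the orthogonal decomposition closest to the first-stage spaces. How close does sequential extraction come to it? Is there always a good order? If not, can another efficient method come close?

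### 1.2. Motivating Example

Suppose that data sets $2,\ldots,I$ have one individual component each, $e_2,\ldots,e_I$, all estimated without error. Data set 1 has no signal, but the first stage reports one spurious direction $f$. Discarding $f$ leaves a perfect fit.

For the choice of $f$ in Section 4, 2s-LCA instead accepts $f$. It then returns each of $e_2,\ldots,e_{I-1}$ turned through the same angle, about $26.6^\circ$, and it loses $e_I$. The error does not fade, however many data sets there are.

### 1.3. Existing Literature

Decompositions into shared and individual variation include JIVE (Lock et al., 2013), AJIVE (Feng et al., 2018) and SLIDE (Gaynanova & Li, 2019). Recent theory gives precise errors for shared subspaces under probabilistic models (Yang & Ma, 2025; Baharav et al., 2025; Song et al., 2026). Kim & Jung (2026) extract partially shared components by deflation and leave an order-invariant method for future work. Giguere et al. (2017) fit mutually orthogonal subspaces by optimization on a manifold. We know of no guarantee in this literature relative to the best fit for arbitrary inputs.

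Our relaxation replaces orthogonal projections by positive semidefinite matrices that sum to the identity. It is classical in quantum detection (Yuen et al., 1975), and Gilman et al. (2022) study when a related relaxation is exact.

The closest rounding theorem is that of de la Salle (2022), which sharpens a lemma of Kempe & Vidick (2011). For matrices, it says that such a family $(M_k)$ admits projections $(F_k)$, summing to the identity, with
$$\sum_k\|M_k-F_k\|_F^2\le9\sum_k\operatorname{tr}(M_k-M_k^2).$$
This treats all confusions between components alike. In a linked model, confusing two components costs the number of data sets that contain exactly one of them. A direct use of the theorem therefore loses the ratio of the largest such cost to the smallest, which is $I$ even for a one-way design.

Our rounding borrows two ideas. Up to signs, its steps are the conditioning operations of a projection determinantal process (Lyons, 2003; Hough et al., 2006). Tracking variances under random conditioning is familiar from correlation rounding (Barak et al., 2011).

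### 1.4. Our Contribution

We show that choosing the order well cannot bound the worst-case loss. When every data set has an individual component, there are inputs on which all orders lose a factor of at least $\log I-1$ (Theorem 2).

A change to the deflation step removes the difficulty. Starting from the relaxation, we either accept a candidate direction and deflate the other candidates, or reject it and *inflate* them along that direction. The resulting factor is $5+4\log\Delta$, where $\Delta$ depends only on the design (Theorem 1). One may take $\Delta=I$ for every design, and $\Delta=3$ for every complete factorial design, whatever the numbers of factors and levels. Neither the dimension nor the ranks enter the bound. For factorial designs, a constant factor is the best kind of guarantee available unless P = NP (Theorem 3).

Section 2 states the problem and the method, and Section 3 proves the guarantees. Section 4 treats sequential extraction. Section 5 discusses limitations, and the Appendix proves the hardness result.

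## 2. Models

### 2.1. Model Formulation

A *design* is a list $S_1,\ldots,S_K$ of distinct nonempty subsets of $\{1,\ldots,I\}$, called patterns. Component $k$ is present in the data sets of $S_k$. We add $S_0=\emptyset$ for directions without signal, and write
$$\eta_k=|S_k|,\qquad d_{kl}=|S_k\triangle S_l|.$$

A *decomposition* is a family $F=(F_0,\ldots,F_K)$ of orthogonal projections on $\mathbb R^p$ that sum to $\mathrm{Id}$. Their ranges are mutually orthogonal, and some may be zero. A *soft decomposition* is a family $M=(M_0,\ldots,M_K)$ of positive semidefinite matrices that sum to $\mathrm{Id}$. The part assigned to data set $i$ is $M_{(i)}=\sum_{k:i\in S_k}M_k$.

Let $P_i$ be the projection onto the first-stage space of data set $i$. These projections are arbitrary. The misfit of $F$ and the best misfit are
$$L_P(F)=\sum_{i=1}^I\|P_i-F_{(i)}\|_F^2,\qquad \mathrm{OPT}=\min_F L_P(F).$$
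For nonnegative integers $r_0,\ldots,r_K$ with sum $p$, let $\mathrm{OPT}_r$ be the minimum subject to $\operatorname{rank}F_k=r_k$ for all $k$.

We extend the misfit to soft decompositions, and to symmetric targets $0\preceq B_i\preceq\mathrm{Id}$, by
$$L_B(M)=\sum_i\operatorname{tr}\big(B_i+M_{(i)}-2B_iM_{(i)}\big).$$
This is affine in $M$ and affine in $B$. Put $\Phi(M)=\sum_i\operatorname{tr}(M_{(i)}-M_{(i)}^2)\ge0$. Expanding the squares gives
$$L_P(M)=\sum_i\|P_i-M_{(i)}\|_F^2+\Phi(M)\ge\Phi(M). \tag{1}$$

If $B_i=N_{(i)}$ for a soft decomposition $N$, the $i$th term of $L_B(M)$ is $\operatorname{tr}\{M_{(i)}(\mathrm{Id}-N_{(i)})\}+\operatorname{tr}\{(\mathrm{Id}-M_{(i)})N_{(i)}\}$. Hence
$$L_B(M)=\sum_{k,l}d_{kl}\operatorname{tr}(M_kN_l),\qquad\text{and in particular}\qquad 2\Phi(M)=\sum_{k,l}d_{kl}\operatorname{tr}(M_kM_l). \tag{2}$$

Call a design *complete factorial* if there is one data set for each combination of levels of some factors, each with at least two levels, and every pattern is obtained by fixing the levels of a subset of the factors. Any collection of such patterns is allowed. Equal replication counts as one more factor. Examples are the $2\times2$ design of Chen et al. and the *one-way design*, which has one common pattern and $I$ individual patterns.

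### 2.2. Model Estimation

Given a soft decomposition, use the spectral theorem to write
$$M_k=\sum_{s:k(s)=k}\phi_s\phi_s^T, \tag{3}$$
where vectors with the same label $k(s)$ are orthogonal. There are $n\le(K+1)p$ vectors. Put $a_s=\|\phi_s\|^2$. Since $\sum_s\phi_s\phi_s^T=\mathrm{Id}$,
$$\sum_{t\ne s}\langle\phi_s,\phi_t\rangle^2=a_s(1-a_s). \tag{4}$$
Thus $a_s\le1$, and a vector with $a_s=1$ is orthogonal to all the others. Call $s$ *undecided* if $0<a_s<1$.

**Algorithm 1.** Rounding by deflation and inflation.

*Result:* A decomposition $F$.

1. Write $M$ in the form (3).
2. While some index is undecided, do the following.
   - (a) Choose an undecided $s$ uniformly at random. Put $a=a_s$, $u=\phi_s/\sqrt a$ and $b=\sqrt{1-a}$.
   - (b) Draw $\zeta=0$ with probability $a$, and $\zeta=\pm1/b$ with probabilities $b^2(1\pm b)/2$.
   - (c) Replace $\phi_s$ by $u$ if $\zeta=0$, and by $0$ otherwise.
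   - (d) For every $t\neq s$, replace $\phi_t$ by $\phi_t+(\zeta-1)\langle u,\phi_t\rangle u$.
3. Return $F_k=\sum_{s:k(s)=k}\phi_s\phi_s^T$.

The case $\zeta=0$ is ordinary deflation. The probabilities, including those of the two signs, are chosen so that
$$\mathbb E\zeta=1-a,\qquad\mathbb E\zeta^2=1. \tag{5}$$

**Algorithm 2.** A second stage without an extraction order.

*Result:* A decomposition, with ranks $r_k$ if these are prescribed.

1. Minimize $L_P(M)$ over soft decompositions. If ranks are prescribed, impose $\operatorname{tr}M_k=r_k$.
2. Apply Algorithm 1 to obtain $F$. If ranks are free, return $F$.
3. Otherwise, find nonnegative integers $n_{kl}$, with row sums $\operatorname{rank}F_k$ and column sums $r_l$, that minimize $\sum d_{kl}n_{kl}$. Give the label $l$ to $n_{kl}$ of the basis vectors of $F_k$, and return the result.

Step 1 is a semidefinite program, solvable to additive tolerance $\varepsilon$ in time polynomial in the problem size and $\log(1/\varepsilon)$. Step 2 uses $O(n^2p)$ real arithmetic operations, and step 3 is a transportation problem.

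When ranks are free, all computations may be done in the span of the first-stage spaces. Indeed, compressing $M$ to that span and assigning its complement to $M_0$ cannot increase $L_P$. The size of the program then does not depend on the number of genes.

## 3. Theoretical Properties

The design enters the analysis through one constant.

**Assumption 1.** There are numbers $w_0,\ldots,w_K\ge0$ and $\Delta\ge1$ such that
$$d_{kl}\le w_k+w_l\le\Delta\, d_{kl}\qquad(k\ne l).$$

**Lemma 1.** *Every design satisfies Assumption 1 with $\Delta=I$. If $|S_k\cap S_l|\le\theta\max(\eta_k,\eta_l)$ for all $k\neq l$, where $0\le\theta<1$, the assumption holds with $\Delta=(1+\theta)/(1-\theta)$. Every complete factorial design satisfies it with $\Delta=3$ and $w_k=\eta_k$.*

*Proof.* For the first claim take $w_k=I/2$.

For the second take $w_k=\eta_k$, and let $c=|S_k\cap S_l|$. Since also $c\le\min(\eta_k,\eta_l)$, we have $(1+\theta)c\le\theta(\eta_k+\eta_l)$. Therefore
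$$\eta_k+\eta_l\ \ge\ d_{kl}=\eta_k+\eta_l-2c\ \ge\ \frac{1-\theta}{1+\theta}(\eta_k+\eta_l).$$

If two distinct factorial patterns intersect, one of them fixes a factor that the other leaves free. The intersection is at most half of the latter pattern, so $\theta=1/2$ works. □

During Algorithm 1, $M$ denotes the matrices (3) formed from the current vectors. A prime marks a value after one step, and $\mathbb E_s$ is expectation over $\zeta$ when $s$ is chosen.

**Lemma 2.** *Each step preserves $\sum_t\phi_t\phi_t^T=\mathrm{Id}$, and Algorithm 1 returns a decomposition after at most $n$ steps. For any index set $J$, the matrix $A=\sum_{t\in J}\phi_t\phi_t^T$ satisfies*
$$\mathbb E_sA'=A-a\{uu^TA+Auu^T-2(u^TAu)uu^T\}, \tag{6}$$
$$\mathbb E_s\operatorname{tr}A'=\operatorname{tr}A,\qquad \mathbb E_s\operatorname{tr}(A'-A'^2)\le\operatorname{tr}(A-A^2). \tag{7}$$

*Proof.* Let $x=1\{s\in J\}$ and $\xi=1\{\zeta=0\}$. In block form with respect to $u$ and $u^\perp$,
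$$A=\begin{pmatrix}\alpha&h^T\\h&C\end{pmatrix},\qquad A'=\begin{pmatrix}\alpha'&\zeta h^T\\\zeta h&C\end{pmatrix},\qquad\alpha'=\zeta^2(\alpha-xa)+x\xi .$$

If $J$ contains all indices, then $h=0$ and $\alpha'=\zeta^2(1-a)+\xi=1$, so the identity is preserved. The step decides $s$, and by (4) it leaves decided vectors unchanged. At termination the nonzero vectors form an orthonormal basis.

For general $J$, (5) gives $\mathbb E_s\alpha'=\alpha$ and $\mathbb E_s\zeta h=(1-a)h$. This proves (6) and the first part of (7). The second part follows from
$$\mathbb E_s\operatorname{tr}A'^2=\mathbb E_s\alpha'^2+2\|h\|^2+\operatorname{tr}C^2\ge\operatorname{tr}A^2.\qquad\square$$

For a function $G$ of the current vectors, define
$$\mathcal DG=\sum_{s\text{ undecided}}(\mathbb E_sG'-G).$$
The expected change of $G$ in one step is $\mathcal DG$ divided by the number of undecided indices. Also put
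$$\Psi=\sum_sw_{k(s)}\,a_s(1-a_s).$$

**Lemma 3.** *At every step, and for all targets $0\preceq B_i\preceq\mathrm{Id}$,*
$$\mathcal D\Phi\le0,\qquad\mathcal D\Psi\le-\Psi,\qquad\mathcal DL_B\le4\Phi .$$

*Proof.* The first inequality follows from (7) with $A=M_{(i)}$.

For the second, apply (7) with $J=\{t\}$. When $s$ is chosen, no term of $\Psi$ with $t\neq s$ increases in expectation, while the term with $t=s$ drops to zero. Summing over $s$ gives $\mathcal D\Psi\le-\Psi$.

For the third, fix $i$ and put $A=M_{(i)}$. For each nonzero $\phi_s$, let $u_s=\phi_s/\|\phi_s\|$ and
$$x_s=1\{i\in S_{k(s)}\},\qquad\alpha_s=u_s^TAu_s,\qquad\beta_s=u_s^TB_iu_s .$$
By (6),
$$\mathcal DA=-\sum_s\big(\phi_s\phi_s^TA+A\phi_s\phi_s^T-2\alpha_s\phi_s\phi_s^T\big).$$
The sum may run over all nonzero vectors, because one with $a_s=1$ is an eigenvector of $A$ and contributes zero. Using $\sum\phi_s\phi_s^T=\mathrm{Id}$ and $A=\sum x_s\phi_s\phi_s^T$, we obtain
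$$\mathcal DA=-2\sum_s(x_s-\alpha_s)\phi_s\phi_s^T .$$

Now $x_s\in\{0,1\}$ and $\alpha_s,\beta_s\in[0,1]$, so $(x_s-\alpha_s)\beta_s\le x_s(1-\alpha_s)$. Since $\mathcal D\operatorname{tr}A=0$,
$$\mathcal D\operatorname{tr}(B_i+A-2B_iA)=4\sum_sa_s(x_s-\alpha_s)\beta_s\le4\sum_sa_sx_s(1-\alpha_s)=4\operatorname{tr}(A-A^2).$$
Summing over $i$ completes the proof. □

**Lemma 4.** *Under Assumption 1, for any soft decomposition $M$ and any targets $0\preceq B_i\preceq\mathrm{Id}$, the output of Algorithm 1 satisfies*
$$\mathbb E\,L_B(F)\le L_B(M)+4(1+\log\Delta)\,\Phi(M). \tag{8}$$
*For given $B$, a deterministic version attains (8) without the expectation, using polynomially many operations.*

*Proof.* By (2) and (4),
$$2\Phi=\sum_{s\ne t}d_{k(s)k(t)}\langle\phi_s,\phi_t\rangle^2,\qquad2\Psi=\sum_{s\ne t}(w_{k(s)}+w_{k(t)})\langle\phi_s,\phi_t\rangle^2 .$$
Thus $\Phi\le\Psi$ at every step. At the start, vectors with the same label are orthogonal, so that also $\Psi\le\Delta\Phi$.

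Define
$$g=\inf_{\tau\ge0}\big(\tau\Phi+e^{-\tau}\Psi\big)\ge0 .$$
Taking $\tau=\log\Delta$ shows that the initial value of $g$ is at most $(1+\log\Delta)\Phi(M)$.

We claim that $\mathcal Dg\le-\Phi$ at every step. If $\Phi>0$, the infimum is attained at $\tau=\log(\Psi/\Phi)$. Bounding $g'$ with this same $\tau$ and applying Lemma 3 gives
$$\mathcal Dg\le\tau\,\mathcal D\Phi+e^{-\tau}\,\mathcal D\Psi\le-e^{-\tau}\Psi=-\Phi .$$
If $\Phi=0$, then (7) forces $\Phi'=0$, and $g=g'=0$.

It follows that $\mathcal D(L_B+4g)\le0$. So $L_B+4g$ is a supermartingale that stops within $n$ steps, and (8) follows.

The same inequality shows that at least one of the at most $3n$ possible pairs $(s,\zeta)$ does not increase $L_B+4g$. The deterministic version chooses the best pair at each step. □

**Theorem 1.** *Let $P_1,\ldots,P_I$ be arbitrary orthogonal projections on $\mathbb R^p$, and let Assumption 1 hold. The output $\hat F$ of Algorithm 2 satisfies*
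$$\mathbb E\,L_P(\hat F)\le(5+4\log\Delta)\,\mathrm{OPT}\qquad\text{for free ranks},$$
$$\mathbb E\,L_P(\hat F)\le(11+8\log\Delta)\,\mathrm{OPT}_r\qquad\text{for prescribed ranks}.$$
*With deterministic rounding, both bounds hold without the expectation. The factors are at most $9.4$ and $20$ for complete factorial designs, and at most $5+4\log I$ and $11+8\log I$ for all designs. If step 1 is solved to tolerance $\varepsilon$, add $\varepsilon$ to $\mathrm{OPT}$ or $\mathrm{OPT}_r$.*

*Proof.* Every admissible decomposition is feasible in step 1, so it suffices to prove the bounds with $L_P(M)$ on the right. For free ranks, combine (1) with Lemma 4 for $B=P$.

For prescribed ranks, let $F$ be the output of step 2, and let $A_i=M_{(i)}$ for the solution $M$ of step 1. The numbers $\operatorname{tr}(F_kM_l)$ are nonnegative, with row sums $\operatorname{rank}F_k$ and column sums $r_l$. A transportation problem with integer margins has an integer optimum. Hence (2) gives
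$$\sum_{k,l}d_{kl}n_{kl}\le\sum_{k,l}d_{kl}\operatorname{tr}(F_kM_l)=L_A(F).$$

Moving a basis vector $v$ from label $k$ to label $l$ changes $L_P$ by a sum of $d_{kl}$ terms $\pm(1-2v^TP_iv)$, each at most one. With $B_i=(P_i+A_i)/2$, we get
$$L_P(\hat F)\le L_P(F)+L_A(F)=2L_B(F).$$
By (2), $2L_B(M)=L_P(M)+2\Phi(M)$. Lemma 4 for this $B$, followed by (1), gives
$$\mathbb E\,L_P(\hat F)\le L_P(M)+(10+8\log\Delta)\Phi(M)\le(11+8\log\Delta)L_P(M).$$
The numerical factors follow from Lemma 1. □

The theorem converts any first-stage error bound into a second-stage bound, even when the orthogonal model is false.

**Corollary 1.** *Let $P_i^\circ$ project onto the true signal space of data set $i$. Put $\epsilon^2=\sum_i\|P_i-P_i^\circ\|_F^2$, $\delta^2=\min_FL_{P^\circ}(F)$ and $c=5+4\log\Delta$. With free ranks, an exact step 1 and deterministic rounding,*
$$L_{P^\circ}(\hat F)^{1/2}\le c^{1/2}\delta+(1+c^{1/2})\epsilon .$$
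*If the design is complete factorial and $P_i^\circ=E_{(i)}$ for a decomposition $E$, then*
$$\sum_k\eta_k\|\hat F_k-E_k\|_F^2\le50\,\epsilon^2 .$$

*Proof.* The triangle inequality gives $\mathrm{OPT}^{1/2}\le\delta+\epsilon$ and $L_{P^\circ}(\hat F)^{1/2}\le L_P(\hat F)^{1/2}+\epsilon$. This proves the first claim. For the second, $\delta=0$, and Lemma 1 and (2) give
$$\sum_k\eta_k\|\hat F_k-E_k\|_F^2=\sum_{k\ne l}(\eta_k+\eta_l)\operatorname{tr}(\hat F_kE_l)\le3L_{P^\circ}(\hat F)\le3(1+\sqrt{9.4})^2\epsilon^2\le50\epsilon^2.\qquad\square$$

## 4. Sensitivity Analysis of Sequential Extraction

### 4.1. Settings

The second stage of 2s-LCA lists the patterns so that $\eta_1\ge\cdots\ge\eta_K$. Let $R$ project onto the orthogonal complement of everything extracted so far. Step $k$ takes leading eigenvectors of
$$H_k=R\Big(\sum_{i\in S_k}P_i\Big)R$$
within the range of $R$. We consider two versions.

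- The *cut-off version* keeps the eigenvalues that are at least $(\eta_k+\max_{l>k}|S_k\cap S_l|)/2$, an empty maximum being zero. This reading of the rule in Chen et al. reproduces their cut-offs $3$, $1.5$ and $0.5$ for the $2\times2$ design.
- The *fixed-rank version*, used in their data analysis, keeps $r_k$ eigenvectors.

More generally, a *deflation procedure* repeatedly chooses a pattern $k\ge1$ and adds to $F_k$ a unit vector from $R\{\sum_{i\in S_k}\operatorname{col}(P_i)\}$. Its choices and its stopping time may depend on the data in any way. This class contains the cut-off version with every order and all positive cut-offs.

We shall use one identity. Suppose that $P_i=u_iu_i^T$ for every $i$, and that $F$ is given by an orthonormal basis $v_1,\ldots,v_p$ with labels $k_1,\ldots,k_p$. Expanding $L_P$ gives
$$L_P(F)=I-p+\sum_{j=1}^p\ell_j,\qquad\ell_j=1+\eta_{k_j}-2\sum_{i\in S_{k_j}}\langle u_i,v_j\rangle^2. \tag{9}$$

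### 4.2. Results

**Theorem 2.**

*(a) Suppose that the design contains all $I\ge9$ individual patterns. For every order fixed in advance with $\eta_1\ge\cdots\ge\eta_K$, there is an input with $\mathrm{OPT}\le1$ on which the cut-off version has misfit $(2I+1)/5$.*

*(b) Suppose that the design contains all $I\ge3$ individual patterns. There is an input with $\mathrm{OPT}\le2$ on which every deflation procedure has misfit at least $2\log I-2$.*

*(c) For $I=4m$, there are a design, an order and an input, with $r_k=1$ for all $k\geq1$, such that $\mathrm{OPT}_r\le2m$ while the fixed-rank version has misfit $2^{m+2}-4+2m$.*

*Proof of (a).* Number the data sets in the order in which their individual patterns are visited. Let $e_2,\ldots,e_I$ be orthonormal. Put $t_i=(4/5)^{i-2}$ for $2\le i\le I$ and $t_{I+1}=0$, and define the unit vector
$$f=\sum_{i=2}^If_ie_i,\qquad f_i=(t_i-t_{i+1})^{1/2}.$$
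Every $f_i^2$ is below $1/4$, because $(4/5)^7<1/4$. Take $P_1=ff^T$ and $P_i=e_ie_i^T$ for $i\ge2$. Discarding $f$ shows that $\mathrm{OPT}\le1$.

For a pattern $S$ with $|S|\ge2$, the Gram matrix of its vectors shows that
$$\lambda_{\max}\Big(\sum_{i\in S}P_i\Big)\le1+\Big(\sum_{i\in S,\,i\ge2}f_i^2\Big)^{1/2}<1+\tfrac12(|S|-1)^{1/2}\le\tfrac12(|S|+1)$$
if $1\in S$. If $1\notin S$, the largest eigenvalue is $1$. The cut-off is at least $(|S|+1)/2$, since the individual patterns come later. So no shared component is extracted.

Next $f$ is accepted. Inductively, the space extracted before data set $i$ is spanned by $e_2,\ldots,e_{i-1}$ and $\sum_{j\ge i}f_je_j$. Hence
$$\|Re_i\|^2=1-f_i^2/t_i=t_{i+1}/t_i .$$
For $2\le i<I$ this equals $4/5$, which exceeds the cut-off $1/2$. The direction $Re_i$ is accepted and contributes $2(1-4/5)=2/5$ to the misfit. For $i=I$ it equals zero, so nothing is extracted and the contribution is $1$. The total is $2(I-2)/5+1$. □

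*Proof of (b).* In $\mathbb R^I$, let $P_i=u_iu_i^T$ with $u_i=\{I/(I-1)\}^{1/2}(e_i-\mathbf 1/I)$. Then
$$\langle u_i,e_i\rangle^2=1-\frac1I,\qquad\langle u_i,u_j\rangle=-\frac1{I-1}\quad(i\ne j),\qquad\sum_iu_iu_i^T\preceq\frac I{I-1}\mathrm{Id}.$$
Assigning $e_i$ to the pattern $\{i\}$ gives misfit $2$.

A deflation procedure extracts only vectors orthogonal to $\mathbf 1$. Complete them to an orthonormal basis with vectors of label $0$, one of which is $\mathbf 1/\sqrt I$. By (9), the misfit is $\sum_j\ell_j$. A vector with label $0$ has $\ell_j=1$. A vector with a shared label has $\ell_j\ge3-2I/(I-1)=1-2/(I-1)$.

Suppose that a vector is extracted for the pattern $\{i\}$ after $h$ earlier individual extractions. The extracted space then contains $h$ of the other vectors $u_l$. Their sum has squared norm $h(I-h)/(I-1)$ and inner product $-h/(I-1)$ with $u_i$. Therefore
$$\ell_j=2(1-\|Ru_i\|^2)\ge c_h,\qquad c_h=\frac{2h}{(I-1)(I-h)} .$$

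We have $c_h\le1-2/(I-1)$ for $h\le I-3$, and $c_{I-2}=1-1/(I-1)$. So, whatever their labels, the $I-1$ basis vectors orthogonal to $\mathbf 1$ contribute at least $\sum_{h=0}^{I-2}c_h-1/(I-1)$. With $\sigma=\sum_{j=2}^I1/j$, the misfit is at least
$$1-\frac1{I-1}+\frac{2I\sigma}{I-1}-2\ \ge\ 2\sigma-1\ \ge\ 2\log I-2,$$
where we used $\sigma\ge1/2$ and $\sigma\ge\log I-1/2$. □

*Proof of (c).* We construct a chain of displacements of the kind familiar from greedy online matching (Kalyanasundaram & Pruhs, 1993). List $\{0,1\}^m$ as a Gray code $y_1,\ldots,y_{2^m}$, so that consecutive words differ in one position. Form the $K=2^{m+1}-1$ words
$$z_1=(y_1,y_1),\quad z_2=(y_2,y_1),\quad z_3=(y_2,y_2),\quad z_4=(y_3,y_2),\quad\ldots$$
Consecutive words differ in one position. Any other two differ in both halves.

Index the $4m$ data sets by pairs consisting of a position and a bit, and let $S_k$ contain the $2m$ pairs that occur in $z_k$. Then $|S_k\cap S_{k+1}|=2m-1$, while $|S_k\cap S_l|\le2m-2$ for $l>k+1$.

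In $\mathbb R^K$, let $P_i=\sum_{k\ge2:\,i\in S_k}e_ke_k^T$. This input is exact except that the first stage has missed $e_1$. The decomposition $F_k=e_ke_k^T$ has misfit $2m$.

Inductively, at step $k<K$ the remaining directions are $e_1,e_{k+1},\ldots,e_K$. The matrix $H_k$ is diagonal, with entry $0$ at $e_1$ and $|S_k\cap S_l|$ at $e_l$ for $l>k$. So pattern $k$ takes $e_{k+1}$, and pattern $K$ is left with $e_1$. The misfit is $2(K-1)+2m$. □

The mechanism in (a) also affects shared components. Consider the full two-way design with $J\ge9$ rows and two columns, and give both data sets of row $j$ the $j$th projection from (a), taking $I=J$ there. The common and column patterns have top eigenvalues $4$ and $2$, and are rejected. Rows $2,\ldots,J-1$ then have eigenvalue $8/5$, above their cut-off $3/2$. Each of their shared components is turned through $\arcsin(5^{-1/2})$.

Finally, no efficient method can bring the factor in Theorem 1 arbitrarily close to one, unless P = NP.

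**Theorem 3.** *There is a constant $c_0>1$ such that approximating $\mathrm{OPT}$ within the factor $c_0$ is NP-hard for one-way designs, with $I$ and $p$ part of the input. This holds even when every $P_i$ is rational and has rank one.*

## 5. Discussion

For complete factorial designs with individual components, sequential extraction has an unbounded worst-case factor as $I$ grows, however its order and cut-offs are chosen. Algorithm 2 has factor at most $9.4$. The proof of Theorem 1 also shows that the value of the semidefinite program lies between $\mathrm{OPT}/9.4$ and $\mathrm{OPT}$. A large value therefore certifies that no orthogonal decomposition with the given design fits the first-stage spaces well.

Data sets of unequal quality can be given weights $\omega_i>0$. If all sums over $i$ and the distances $d_{kl}$ are weighted accordingly, the bounds in terms of $\Delta$ hold with the same proofs. A complete factorial design then has $\Delta\le3\max_i\omega_i/\min_i\omega_i$, so imbalance enters only through its logarithm.

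The inputs in Theorem 2 are worst cases, and we make no claim that Gaussian sampling error typically produces them. We have not run numerical experiments or analysed rounding in finite precision. We also do not know the best constant for factorial designs, or whether the logarithm is necessary for general designs.

## Appendix

### Technical Details

We use the following result of Feige (1998, Section 2.1). Consider formulas in conjunctive normal form in which each clause has three distinct variables and each variable occurs in five clauses. There is a constant $\rho>0$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\rho$ of the clauses.

*Proof of Theorem 3.* Take such a formula with $\nu$ variables and $m=5\nu/3$ clauses. Give each clause $c$ a coordinate vector $e_c$, and give each variable its own block $\mathbb R^5$. Thus $p=5\nu+m=4m$.

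In each block, call the standard basis the *true* basis, and the columns of $\mathrm{Id}-\frac25\mathbf 1\mathbf 1^T$ the *false* basis. Both are orthonormal. Every inner product between them is $3/5$ or $-2/5$.

The list $u_1,\ldots,u_I$ contains both bases of every block, together with two vectors for each occurrence of a variable. If the $j$th occurrence of a variable is in clause $c$, let $y$ be the $j$th vector of the basis whose truth value satisfies $c$, and include $(e_c\pm y)/\sqrt2$. Then $I=10\nu+6m=12m$, and the projections $P_i=u_iu_i^T$ are rational.

Every nonzero inner product in the list has absolute value at least $1/5$. Also $\sum_iP_i\preceq4\,\mathrm{Id}$: the sum equals $3$ on the clause coordinates and is at most $2+2$ on each block. In (9), a vector with label $0$ or with the common label therefore has $\ell_j\ge1$. A vector with label $\{i\}$ has $\ell_j=2(1-\langle u_i,v_j\rangle^2)\ge0$.

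*Satisfiable formulas.* In each block take the basis given by a satisfying assignment. For each clause choose one satisfied occurrence, and replace its vector $y$ by the pair $(e_c\pm y)/\sqrt2$. This gives an orthonormal basis drawn from the list. All $\ell_j$ vanish, and $\mathrm{OPT}=I-p=8m$.

*Formulas in which every assignment violates at least $\rho m$ clauses.* We first show that an orthonormal subfamily $\mathcal O$ of the list has at most $p-\rho m$ members.

Vectors from different occurrences in one clause have inner product $1/2$. So each clause contributes at most two vectors to $\mathcal O$, from a single occurrence. Suppose that $q$ clauses contribute. Their $q$ vectors $y$, together with the block basis vectors in $\mathcal O$, form an orthonormal system in $\mathbb R^{5\nu}$. Hence $|\mathcal O|\le5\nu+q$. Within each block this system uses only one of the two bases, so it defines an assignment satisfying those $q$ clauses. Thus $q\le(1-\rho)m$, as required.

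Now take any decomposition, and call $v_j$ good if $\ell_j<1/50$. A good vector has an individual label $\{i\}$, and its line is within angle $\arcsin(1/10)$ of that of $u_i$. The list vectors attached to two good vectors have inner product of absolute value at most $\sin\{2\arcsin(1/10)\}<1/5$, so they are orthogonal. Hence at least $\rho m$ basis vectors are not good, and (9) gives
$$\mathrm{OPT}\ge8m+\rho m/50 .$$
Any $c_0$ with $1<c_0<1+\rho/400$ separates the two cases. □
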